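# Optimal Sparse Wirings for Internal-State Controllers in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-gradient methods that learn a finite state controller can be made to scale by fixing a sparse pattern of internal-state transitions in advance, in the hope that extra states will make up for the missing connections. We determine how far this idea can be taken. With $d$ observations, the smallest fixed pattern that matches every deterministic $m$-state controller in every POMDP has
$$m\cdot 2^{(2+o(1))\sqrt{\log m\,\log d}}$$
transitions, compared with $dm^2$ for a dense table. At out-degree $k$, the number of states required is $m^{1+\log d/\log k+o(1)}$. Explicit patterns attain both bounds. Below either threshold, every pattern earns a vanishing fraction of the optimal reward on some POMDP. We also find the optimal exponent for approximating stochastic controllers, as a function of their reward mixing time.

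## 1. Introduction

An agent in a partially observable Markov decision process (POMDP) usually needs memory to act well. A finite state controller (FSC) provides it in the form of internal states, or I-states, whose transition probabilities can be trained by gradient ascent on the long-term average reward. A fully connected FSC has a number of parameters quadratic in its number of I-states.

Aberdeen and Baxter (2002) gave three algorithms for such training: GAMP, IState-GPOMDP and Exp-GPOMDP. They found that fully connected controllers failed to learn, and proposed using many I-states, each with a few successors fixed before training. They argued that the additional I-states could make up for the lost connections. This leaves a basic design question open. How large must a pattern of connections be, if it is chosen without knowing the POMDP and must be able to express whichever $m$-state controller turns out to be best?

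In this paper we answer the question with three results. The first is a pattern, HashWindow, which reproduces every deterministic $m$-state controller with $m^{1+o(1)}$ parameters. The second is a lower bound for all patterns, random or designed. It shows that the overhead of HashWindow is optimal, including the constant in its exponent, and it gives the exact exponent in the trade-off between I-states and out-degree. The third covers stochastic controllers, for which quadratically many parameters become necessary once the reward mixing time reaches about $m$.

The results concern what a pattern can represent, so the lower bounds apply to any training method. We state the theorems in the body of the paper and give complete proofs in the appendices.

## 2. POMDPs with Wired Controllers

We consider finite POMDPs with states $\mathcal S$, actions $\mathcal U$, observations $\mathcal Y$, rewards $r(i)$ and a given initial distribution. The number of observations $d=|\mathcal Y|\ge2$ is fixed, and implied constants may depend on it. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

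A controller has a finite set $\mathcal G$ of I-states and an initial I-state $g_0$. On observing $y_t$, it draws $g_{t+1}$ from $\omega(\cdot\mid g_t,y_t)$ and then an action from $\mu(\cdot\mid g_{t+1},y_t)$. It is *deterministic* if all these distributions are point masses. Its average reward is
$$\eta=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T r(i_t).$$
The limit exists because world/I-state pairs form a finite Markov chain. We do not require its stationary distribution to be unique.

A *wiring* $\Gamma$ specifies $\mathcal G$ and a non-empty set of permitted successors $\Gamma(g,y)\subseteq\mathcal G$ for every $g$ and $y$. A controller is *on* $\Gamma$ if each $\omega(\cdot\mid g,y)$ is supported in $\Gamma(g,y)$. We allow probabilities 0 and 1, which softmax tables reach in the limit.

The *out-degree* of $g$ is $\max_y|\Gamma(g,y)|$. The *size* of the wiring is
$$|\Gamma|=\sum_{g,y}|\Gamma(g,y)|.$$
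This is the number of I-state transition parameters. The action table has at most $|\mathcal U||\Gamma|$ entries, and for a fixed world each matrix-vector product in GAMP costs $O(|\Gamma|)$.

### 2.1 Universal Wirings

Call $\Gamma$ *$m$-universal* if, for every POMDP with observations $\mathcal Y$ and every deterministic $m$-state controller, some controller on $\Gamma$ has at least the same average reward. We call the $m$-state controller the *target*. The dense wiring on $m$ I-states is $m$-universal and has size $dm^2$.

The wiring is chosen before the POMDP. This separates the problem from the work of Hansen (2008), who exploits the sparsity that emerges when a controller is optimised for a given model. It also differs from bounds on the loss caused by having few I-states with unrestricted transitions (Kutay et al., 2026).

One might look for a wiring that contains a copy of every target, but such a wiring cannot be nearly linear. Fix a cycle of length $m$ for one observation. There remain $m^{(d-1)m}$ transition tables, and any set of $dm$ transitions is a copy of at most $m$ of them. Hence $\binom{|\Gamma|}{dm}\ge m^{(d-1)m-1}$, so $|\Gamma|=\Omega(m^{2-1/d})$. This is the usual counting bound for universal graphs (see Alon & Capalbo, 2008). To do better, many I-states must stand for the same target state.

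## 3. Nearly Linear Universal Wirings

Let the target have states $\mathcal Q$, initial state $q_0$ and transition function $\delta$. A deterministic controller *tracks* the target if each of its I-states represents a target state, and on every observation sequence its current I-state represents the current target state. It can then copy the target's actions, and so earns the same reward in every POMDP.

### 3.1 The HashWindow Wiring

A sparse controller cannot write down the name of the new target state at every step. It can write a short hash of that state. Given the last $L$ observations, the target has at most $m$ possible trajectories over those steps. Thus $L$ hashes totalling $\log m$ bits should nearly identify the current state, and a small tag can resolve the remaining ambiguity.

The wiring $\mathrm{HashWindow}(L,n,\lambda)$ has I-states
$$(j,w,c,e)\in\mathbb Z_L\times\mathcal Y^L\times[n]^L\times[\lambda].$$
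The components are a clock, a window of observations, a window of written symbols and a tag. On observation $y$, the permitted successors are
$$(j+1,\ w_2\cdots w_Ly,\ c_2\cdots c_Lc',\ e'),\qquad c'\in[n],\ e'\in[\lambda].$$
There are $L(dn)^L\lambda$ I-states, each of out-degree $n\lambda$. The wiring does not depend on the target. Only the hash function $\chi$ and the interpretation of the I-states in Algorithm 1 do.

> **Algorithm 1** One step of a HashWindow controller
> 1. Let $q$ be the target state represented by $(j,w,c,e)$.
> 2. Observe $y$ and set $q'=\delta(q,y)$.
> 3. Increase $j$ by one. Shift $y$ into $w$ and $\chi(j,q')$ into $c$.
> 4. Choose $e$ so that the new I-state represents $q'$.
> 5. Take the target's action for $(q',y)$.

The first theorem shows that a logarithmic number of tags makes step 4 possible along every run.

**Theorem 1.** *Let $n^L\ge m$ and $\lambda=L+2+\lceil\log(L(dn)^L)\rceil$. Every deterministic $m$-state target is tracked by a controller on $\mathrm{HashWindow}(L,n,\lambda)$.*

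### 3.2 Choosing the Window

A longer window lowers the out-degree but stores more observations. The two costs balance at $L=\lceil\sqrt{\log m/\log d}\,\rceil$ and $n=\lceil m^{1/L}\rceil$. For large $m$ we have $m^{1/L}\ge L$, so $n^L\le m(1+1/L)^L\le3m$. Both $n$ and $d^L$ are $O(2^{\sqrt{\log m\log d}})$, and $\lambda=O(\log m)$. The size is therefore
$$L(dn)^{L+1}\lambda^2=m\cdot2^{2\sqrt{\log m\,\log d}}\cdot O(\log^{5/2}m).\tag{1}$$

For IState-GPOMDP the out-degree itself matters, since it governs the cost of sampling a transition. We can make it constant by running the construction on blocks of observations and spreading each choice over a block.

**Theorem 2.** *For fixed $k\ge2$ there is a wiring of out-degree at most $k$, with $m^{1+\log d/\log k+o(1)}$ I-states, on which every deterministic $m$-state target can be tracked.*

The closest earlier construction is due to Crespi Reghizzi and San Pietro (2011). They describe the runs of any $m$-state automaton, including a non-deterministic one, through a sliding window over inputs and auxiliary symbols. This already gives universal wirings of bounded out-degree and polynomial size. Their window spans two complete state names, however, so the resulting wiring has size at least $m^2$.

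Our use of hashes is an instance of random binning (Slepian & Wolf, 1973), and resembles delay embedding (Takens, 1981). Agents that learn to write to an external memory or buffer were studied by Peshkin et al. (1999) and Toro Icarte et al. (2020).

## 4. Limits on All Wirings

Counting targets shows only that a universal wiring needs about $m$ transitions. We now show that the additional factors in (1) and Theorem 2 are unavoidable.

### 4.1 The Shuffle Problem

Given $m$, let $b$ be the largest integer with $2^bb^{14}\le m$, and put $M=2^b$. Thus $m/M=O(\log^{14}m)$. Let $a$ be the least integer such that $D:=d^a\ge b^{11}$, and put $J=3b^2$. We identify $[M]$ with the $b$-bit strings and name two of the observations 0 and 1.

An instance of Shuffle consists of a permutation $\sigma_{j,v}$ of $[M]$ for every $j\in[J]$ and $v\in\mathcal Y^a$. There are two actions. The world repeats the following episode with fresh randomness.

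1. A uniform position $x_0\in[M]$ is shown, one bit per step.
2. The agent sees $aJ$ independent uniform observations, which form blocks $v_1,\dots,v_J$ of length $a$. The position moves by $x_j=\sigma_{j,v_j}(x_{j-1})$.
3. For $b$ steps the observation is 0. The agent *wins*, and receives reward 1, if its actions during these steps spell $x_J$.

A deterministic controller wins every episode by storing the time, the position and the unfinished block. It needs $O(MDJ)=O(Mb^{13})$ states, which is at most $m$ for large $m$.

To see the difficulty for a fixed wiring, consider $T$ consecutive steps of the second stage. There are $Md^T$ combinations of starting position and observations, and their final positions look random. A wiring of out-degree $k$ offers each combination at most $k^T$ destinations. While $k^T$ is well below $M$, this is too little choice to steer many combinations with the same final position into a common I-state. About $Md^T$ I-states are then needed.

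The next theorem makes this precise. It also covers wirings that mix large and small out-degrees.

**Theorem 3.** *Fix $0<\epsilon<1$ and $k\ge2$, and let $m$ be sufficiently large. Let $\Gamma$ be a wiring such that either*

*(i) $|\Gamma|\le m\cdot2^{(2-\epsilon)\sqrt{\log m\,\log d}}$, or*

*(ii) all out-degrees are at most $k$ and $|\mathcal G|\le m^{1+\log d/\log k-\epsilon}$.*

*Draw the permutations independently and uniformly. With probability at least $1-\exp(-M)$, every controller on $\Gamma$, from every starting I-state, wins an episode with probability $O(\log\log m/\log m)$.*

The controller may be stochastic and may be chosen with full knowledge of the permutations. By a union bound, it does not help to fix $2^M$ such wirings in advance, train each perfectly and keep the best.

### 4.2 The Exact Trade-Off

Combining (1) with Theorems 1–3 gives the main result.

**Theorem 4.** *The smallest size of an $m$-universal wiring is*
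$$m\cdot2^{(2+o(1))\sqrt{\log m\,\log d}}.$$
*For fixed $k\ge2$, the smallest number of I-states in an $m$-universal wiring of out-degree at most $k$ is*
$$m^{1+\log d/\log k+o(1)}.$$

For example, with two observations and out-degree two, $m^{2+o(1)}$ I-states are necessary and sufficient. No constant out-degree attains nearly linear size. The construction that attains the minimum has out-degree about $2^{\sqrt{\log m\log d}}$.

Exp-GPOMDP maintains a distribution over I-states and draws each action from the corresponding average of $\mu$. This does not lower either threshold. Under the conditions of Theorem 3, such an agent wins with probability at most $\exp(-1)+o(1)$ (Appendix B.4).

## 5. Stochastic Targets

A dense stochastic target has about $dm^2$ real parameters, so it might be harder to match than a deterministic one. How much harder depends on how quickly it mixes.

Let rewards lie in $[0,1]$. A target has *reward mixing time* at most $\tau$ if, from every reachable world/I-state pair and for every $T$, the expected sum of the next $T$ rewards is within $\tau$ of $T\eta$. This is a variant of the return mixing time of Kearns and Singh (2002). Summing a geometric series shows that it is at most twice the mixing time used by Aberdeen and Baxter.

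A rapidly mixing target can be replaced by a deterministic one that cycles through a short sequence of pre-sampled tables. A slowly mixing target can retry a rare transition until it succeeds, and so make reliable use of every entry in its table.

**Theorem 5.** *Fix $\gamma>0$ and $0<\epsilon\le1/50$. Consider all POMDPs with rewards in $[0,1]$ and at most $m^3$ states, and all stochastic $m$-state targets with reward mixing time at most $m^\gamma$. The smallest wiring that, in every such case, admits a controller with average reward at least the target's minus $\epsilon$ has size*
$$m^{\min(1+\gamma,\,2)+o(1)}.$$

The lower bound adapts the guess-and-verify device by which non-deterministic automata recognise finite languages with quadratically fewer states (see Gruber & Holzer, 2007).

## 6. Conclusion

Additional I-states can replace connections, and Theorem 4 gives the rate of exchange. A window over observations and self-written symbols is asymptotically the best fixed wiring. It reduces the parameters needed to cover all deterministic $m$-state controllers from quadratic to nearly linear. For stochastic targets, the saving shrinks with the reward mixing time and disappears when that time reaches about $m$.

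The bounds are asymptotic, and their lower-order terms are large for small controllers. We have not shown that gradient ascent finds the controllers we construct. That question remains open, as does the corresponding trade-off for linear recurrent networks with signed weights.

## Appendix A. Proofs of the Upper Bounds

We extend $\delta$ to words in the usual way.

### A.1 Proof of Theorem 1

Choose $\chi(j,q)\in[n]$ independently and uniformly for all $j\in\mathbb Z_L$ and $q\in\mathcal Q$. Fix $(j,w,c)$. For $q\in\mathcal Q$ write $q^{(s)}=\delta(q,w_1\cdots w_s)$, and define
$$C(j,w,c)=\bigl\{q^{(L)}:\ q\in\mathcal Q,\ \chi(j+s,q^{(s)})=c_s\text{ for }s=1,\dots,L\bigr\}.$$

Each of the $m$ trajectories meets the condition with probability $n^{-L}$. The probabilities of the events $\{q'\in C(j,w,c)\}$ therefore sum to at most $mn^{-L}\le1$.

These events are mutually independent. Two trajectories that meet at some step stay together, so trajectories with different endpoints involve disjoint sets of the variables $\chi(j+s,\cdot)$. Summing over sets of $\lambda-L$ endpoints gives
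$$\Pr\bigl[|C(j,w,c)|\ge\lambda-L\bigr]\le\frac1{(\lambda-L)!}\le2^{1-(\lambda-L)}\le\frac1{2L(dn)^L}.$$
There are $L(dn)^L$ triples $(j,w,c)$. We can thus fix $\chi$ so that every $C(j,w,c)$ has fewer than $\lambda-L$ elements.

To handle the first steps of a run, put
$$C^+(j,w,c)=C(j,w,c)\cup\{\delta(q_0,v):\ v\text{ is a suffix of }w,\ 0\le|v|<L\}.$$
This set contains $q_0$ and has at most $\lambda$ elements. Fix a map from $[\lambda]$ onto it, and let $(j,w,c,e)$ represent the image of $e$. Start in any I-state that represents $q_0$ and follow Algorithm 1. Where step 4 has no solution, use an arbitrary tag.

By induction on time, this exception never occurs along a run. After $t<L$ observations, the target state $q_t$ is $\delta(q_0,v)$ for the suffix $v$ of $w$ of length $t$. After $t\ge L$ observations, $c$ holds the hashes of $q_{t-L+1},\dots,q_t$, so the trajectory from $q_{t-L}$ shows that $q_t\in C(j,w,c)$. In both cases a suitable tag exists. ∎

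### A.2 Proof of Theorem 2

Put
$$B=\lceil\sqrt{\log m}\,\rceil,\qquad n=\lfloor k^B/\log^2m\rfloor,\qquad L=\lceil\log m/\log n\rceil.$$
Regard a block of $B$ observations as one letter, and apply Theorem 1 with $d^B$ in place of $d$. We have $BL=(1+o(1))\log m/\log k$, $n^L\le mn=m^{1+o(1)}$ and $\lambda=O(\log m)$. For large $m$, the resulting block wiring has out-degree $n\lambda\le k^B$. Its number of I-states is
$$L(d^Bn)^L\lambda=m^{1+\log d/\log k+o(1)}.$$
For each of its I-states $g$ and each block $v$, fix a map from $[k]^B$ onto the permitted successors.

The new wiring has I-states $(g,v,v',\xi)$. Here $v$ is the last complete block, or a blank during the first block. The word $v'$ is the unfinished block, and $\xi\in[k]^{|v'|}$. Each step appends the observation to $v'$ and any digit to $\xi$. When $v'$ reaches length $B$, the same step also does the following:

- It replaces $g$ by the successor under $v$ that is named by $\xi$, leaving $g$ unchanged if $v$ is blank.
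- It replaces $v$ by $v'$ and empties $v'$ and $\xi$.

The out-degree is at most $k$. The number of I-states grows by a factor of at most $(d^B+1)(dk)^B=m^{o(1)}$.

The correct successor of $g$ under $v$ is known throughout the current block, so the controller can spell its name one digit at a time. If $g$ represents $q$, let $(g,v,v',\xi)$ represent $\delta(q,vv')$, reading a blank as the empty word. This controller tracks the target. ∎

## Appendix B. Proof of Theorem 3

We use the Azuma–Hoeffding inequality in the following form (McDiarmid, 1989). If the increments of a martingale lie, given the past, in intervals of lengths $c_1,\dots,c_N$, then their sum exceeds $\rho>0$ with probability at most $\exp(-2\rho^2/\sum_ic_i^2)$.

Throughout, $b$ is sufficiently large. In both cases of the theorem, $\log|\mathcal G|=O(b)$. Put
$$p=\lceil b^{1/4}\rceil,\qquad Z=\left\lfloor\frac{M^{1-2/p}}{11bp}\right\rfloor.$$
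Then $a=O(\log b)$, $2^{1-p}\le b^{-4}$ and $\log(Z/4^p)=b-O(b^{3/4})$.

### B.1 Queries and Lists

Fix $\ell$ consecutive layers of permutations, where $1\le\ell\le b$, and number them $1,\dots,\ell$ for now. A *query* is a tuple $(x,v_1,\dots,v_\ell)\in[M]\times(\mathcal Y^a)^\ell$. Its *answer* is $\sigma_{\ell,v_\ell}\circ\cdots\circ\sigma_{1,v_1}(x)$. There are $MD^\ell$ queries. We will treat I-states as memory cells that must answer them, a viewpoint borrowed from cell-probe lower bounds (Siegel, 2004).

**Lemma 1.** *Fix a set of at most $Z$ queries, and let $X$ be the largest number of them that share an answer. Then $\mathbb EX\le2^p$.*

*Proof.* Form a layered graph with an edge labelled $v$ from $(j-1,x)$ to $(j,\sigma_{j,v}(x))$. Distinct queries correspond to distinct paths from layer 0 to layer $\ell$. Define the *excess* of a family of queries as the number of edges in the union of their paths, minus the number of vertices of that union outside layer 0.

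A non-empty family with a common answer has two properties.

(a) If its excess is $E$, its union contains at most $2^E$ paths from layer 0 to the answer. Each such path is obtained by choosing one incoming edge at every vertex outside layer 0 and following these edges backwards. If the in-degrees are $n_1,n_2,\dots$, the number of choices is $\prod n_i\le2^{\sum(n_i-1)}=2^E$.

(b) Adding a query with the same answer, whose path uses a new edge, raises the excess by at least one. Every new vertex outside layer 0 is the head of a new edge, while the last new edge on the path has an old head.

Suppose $X>2^{p-1}$. Start with one query having the most common answer. While the excess is below $p$, (a) supplies another query to which (b) applies. Hence some $p+1$ of the queries, with repetitions allowed, have excess at least $p$.

Now fix any $p+1$ queries and reveal their paths in turn, edge by edge. The excess counts the newly revealed edges whose heads have been seen before. Whenever an edge is revealed, at most $p$ vertices of the next layer have been seen, and at most $p$ values of the relevant permutation are known. The conditional probability of an old head is thus at most $p/(M-p)\le2p/M$. There are at most $2pb$ steps, so the excess reaches $p$ with probability at most
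$$\binom{2pb}{p}\left(\frac{2p}M\right)^p\le\left(\frac{11bp}M\right)^p.$$
A union bound over tuples, together with $X\le Z$, gives
$$\mathbb EX\le2^{p-1}+Z^{p+2}(11bp/M)^p\le2^{p-1}+Z^2/M^2\le2^p.\qquad∎$$

**Lemma 2.** *Take a set of at most $MD^\ell/4^p$ cells. Before the permutations are drawn, give each query a list of at most $Z/4^p$ cells. A labelling $\psi$ of the cells by elements of $[M]$ serves a query if some cell on its list is labelled with its answer. Let $V$ be the largest fraction of queries served by any labelling. Then*
$$\Pr[V>2b^{-4}]\le\exp(-Mb^2/2).$$

*Proof.* For each cell, divide the queries that list it into as few groups of size at most $Z$ as possible. The number of groups is at most the number of cells plus $1/Z$ times the total length of the lists. This is at most $2MD^\ell/4^p$. The queries served by one cell share an answer, so Lemma 1 gives $\mathbb EV\le2^{1-p}\le b^{-4}$.

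Every edge of the layered graph lies on exactly $D^{\ell-1}$ query paths. Exchanging two values of one permutation therefore changes $V$ by at most $2/(MD)$.

Following Maurey (1979), reveal the $\ell DM$ permutation values one at a time. The conditional laws given two possible next values are related by one such exchange. Each increment of the Doob martingale of $V$ therefore lies in an interval of length $2/(MD)$. Since $D\ge b^{11}$ and $\ell\le b$,
$$\Pr[V>\mathbb EV+b^{-4}]\le\exp\left(-\frac{MD}{2\ell b^8}\right)\le\exp(-Mb^2/2).\qquad∎$$

### B.2 Checkpoints

Let $g_t$ now denote the I-state after $t$ observations of the second stage. A *checkpoint* consists of a time $t$ with $b\le t\le aJ$, integers $\ell,\kappa\ge1$ and a set $H\subseteq\mathcal G$, such that
$$a(\ell+1)\le b,\qquad\kappa^{a(\ell+1)}\le Z/4^p,\qquad|H|\le MD^\ell/4^p.\tag{2}$$
A run *passes* the checkpoint if $g_t\in H$ and each of $g_{t-b},\dots,g_{t-1}$ has out-degree at most $\kappa$.

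**Lemma 3.** *Fix a checkpoint. With probability at least $1-\exp(-Mb^2/4)$ over the permutations, every controller on $\Gamma$, from every starting I-state, both passes the checkpoint and wins with probability at most $2b^{-4}$.*

*Proof.* Write $t=aj+t'$ with $0\le t'<a$. By (2), $j\ge\ell$. We use queries $(x,v)$ for the layers $j-\ell+1,\dots,j$, writing $v$ for the concatenation of their blocks.

For every map $s:[M]\to\mathcal G$ and word $w\in\mathcal Y^{t'}$, define a system of lists. The list of $(x,v)$ consists of the elements of $H$ that can be reached in $\Gamma$ from $s(x)$ along the word $vw$, leaving only I-states of out-degree at most $\kappa$. Each list has at most $\kappa^{a\ell+t'}$ elements, so Lemma 2 applies.

There are at most $|\mathcal G|^MD=\exp(O(Mb))$ pairs $(s,w)$. With the stated probability, all their list systems satisfy $V\le2b^{-4}$. Fix permutations for which this holds.

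Take any controller and starting I-state. Draw its random choices for the episode in advance: one successor and one action for each time, I-state and observation. Condition on these choices and on every block except $v_{j-\ell+1},\dots,v_j$. Then:

- The position $x_{j-\ell}$ is a bijective function of $x_0$. Hence the query $(x_{j-\ell},v_{j-\ell+1},\dots,v_j)$ is uniform. Its answer is $x_j$.
- The I-state $g_{a(j-\ell)}$ equals $s(x_{j-\ell})$ for a fixed map $s$. The $t'$ observations following block $j$ form a fixed word $w$.
- The string spelt in the third stage is a fixed function of $g_t$, and $x_J$ is a fixed bijective function of $x_j$. Hence there is a fixed labelling $\psi$ such that the agent wins exactly when $\psi(g_t)=x_j$.

If the run passes the checkpoint, then $g_t$ is on the query's list, because $a\ell+t'\le b$. If it also wins, then $\psi$ serves the query. The conditional probability of this is at most $V\le2b^{-4}$. ∎

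### B.3 Completing the Proof

*Case (ii).* Take $t=aJ$, $\kappa=k$ and $H=\mathcal G$. Let $\ell$ be the largest integer with $k^{a(\ell+1)}\le Z/4^p$. Then $a(\ell+1)\le b$ and $a\ell=(1-o(1))b/\log k$. It follows that
$$MD^\ell/4^p=m^{1+\log d/\log k-o(1)}\ge|\mathcal G|.$$
So (2) holds. Every run passes this checkpoint, and Lemma 3 gives the result.

*Case (i).* Write the assumed bound as $|\Gamma|\le M2^S$, where $S=(2-\epsilon+o(1))\sqrt{b\log d}$. Say that an I-state has *level* $z$ if its out-degree lies in $[2^z,2^{z+1})$. All levels lie between 0 and $2b$. The set $H_z$ of I-states of level $z$ satisfies
$$|H_z|\le M2^{S-z}.$$

Call $t\ge b$ a *peak* of a run if none of $g_{t-b},\dots,g_{t-1}$ has a higher level than $g_t$. Every run has a peak. To find one, start at time $aJ\ge3b^2$ and, whenever possible, move back at most $b$ steps to a strictly higher level. This stops after at most $2b$ moves, at a time no earlier than $b^2$.

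There are $O(b^3\log b)$ pairs $(t,z)$. For each, we bound the probability of winning with a peak of level $z$ at time $t$.

Suppose first that $z\ge S+2p$. Condition on the controller's pre-drawn choices and on all the blocks. Then $x_J$ is uniform, and the output is a function of $g_t$. The I-states in $H_z$ produce at most $|H_z|\le M/4^p$ outputs, so the probability is at most $4^{-p}\le b^{-4}$.

Suppose instead that $z<S+2p$. Take $H=H_z$ and $\kappa=2^{z+1}$, and let $\ell\ge1$ be least with $D^\ell\ge2^{S+2p-z}$. The third condition in (2) holds. By minimality,
$$a(\ell+1)\log d\le S+2p+2\log D-z.$$
The right side is $O(\sqrt b)$, which gives the first condition. For the second, the inequality $xy\le(x+y)^2/4$ gives
$$
\begin{aligned}
\log\kappa^{a(\ell+1)}
&\le\frac{(z+1)(S+2p+2\log D-z)}{\log d}\\
&\le\frac{(S+2p+2\log D+1)^2}{4\log d}
=\bigl((1-\epsilon/2)^2+o(1)\bigr)b.
\end{aligned}
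$$
This is less than $\log(Z/4^p)$. We therefore have a checkpoint, and every run with a peak of level $z$ at time $t$ passes it. Lemma 3 bounds the probability by $2b^{-4}$.

Summing over $(t,z)$ bounds the winning probability by $O(\log b/b)$. The exceptional sets of permutations have total probability at most $O(b^3\log b)\exp(-Mb^2/4)\le\exp(-M)$. ∎

### B.4 Internal Belief States

Observations in Shuffle do not depend on actions. Condition on an episode's observations and on the I-state distribution held by an Exp-GPOMDP agent at its start. The agent's $b$ output bits are then independent. They have the same marginals as those of the ordinary controller started from that distribution.

Let $\epsilon_1,\dots,\epsilon_b$ be the error probabilities of these bits, and let $W$ be the ordinary controller's conditional winning probability. A union bound gives $\sum_i\epsilon_i\ge1-W$. The Exp-GPOMDP agent thus wins with conditional probability
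$$\prod_i(1-\epsilon_i)\le\exp(W-1)\le\exp(-1)+W.$$
Theorem 3 gives $\mathbb EW=o(1)$, which proves the claim in Section 4.2. ∎

## Appendix C. Proof of Theorem 5

### C.1 Upper Bound

The dense wiring has size $dm^2$ and contains the target, so it remains to achieve size $m^{1+\gamma+o(1)}$. Let $\eta$ be the target's average reward, and put
$$T_0=\lceil2m^\gamma/\epsilon\rceil,\qquad R=\lfloor2\ln(m^4)/\epsilon^2\rfloor+1.$$

For each of $RT_0$ time steps, independently draw a deterministic transition table and action table, sampling every entry from $\omega$ or $\mu$. Cycling through these tables defines a deterministic controller with $mRT_0=m^{1+\gamma+o(1)}$ states. Ignoring its clock, it visits only world/I-state pairs that are reachable under the target.

Fix a reachable starting pair, and divide one cycle into $R$ segments of length $T_0$. Let $X_j\in[0,1]$ be the expected mean reward in segment $j$, given the tables. It depends only on the tables of the first $j$ segments. Averaging over the tables of segment $j$ reproduces the target during that segment, so
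$$\mathbb E[X_j\mid\text{earlier tables}]\ge\eta-m^\gamma/T_0\ge\eta-\epsilon/2.$$
By Azuma–Hoeffding, $R^{-1}\sum_jX_j<\eta-\epsilon$ with probability at most $\exp(-R\epsilon^2/2)<m^{-4}$.

There are at most $m^4$ starting pairs, so one choice of tables works for all of them. Every cycle then has expected mean reward at least $\eta-\epsilon$. Applying (1), with $mRT_0$ in place of $m$, gives the required wiring.

### C.2 Lower Bound

Put
$$b_1=\lfloor\log m-2\log\log m\rfloor,\qquad b_2=\lfloor\min(\gamma,1)\log m-2\log\log m\rfloor.$$
Let $N=2^{b_1+b_2}=m^{\min(1+\gamma,2)-o(1)}$ and $T=3\cdot2^{b_2}(b_1+b_2+1)$.

*The POMDPs.* For each $f:\{0,1\}^{b_1}\times\{0,1\}^{b_2}\to\{0,1\}$, define a POMDP with two actions and episodes of length $2T$. An episode draws $(x,z)$ uniformly and then runs $3\cdot2^{b_2}$ rounds. Each round shows $x$, then $z$, then a flag bit that equals 1 only in the last round. The action taken on the last flag is the agent's guess.

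The remaining $T$ steps each pay 1 if the guess equals $f(x,z)$. They show the observation 0, except that the last shows 1. The POMDP has $O(NT)\le m^3$ states, and the average reward is half the long-run accuracy of the guess.

*The target.* In each round the target stores $x$ as it arrives. On the last bit of $x$, it draws a uniform $z'$ and keeps only $z'$ and the bit $f(x,z')$. It then compares $z'$ with $z$ bit by bit. If they agree and $f(x,z')=1$, it sets a latch. It guesses the value of the latch, and clears it at the end of the episode.

This takes $O(2^{b_1}+b_22^{b_2})\le m$ states. The guess is always correct when $f(x,z)=0$, and is otherwise correct with probability at least $1-\exp(-3)>0.95$. Thus $\eta>0.475$. Episodes are independent and identically distributed, and any time interval consists of whole episodes and at most $4T$ other steps. The reward mixing time is therefore at most $4T\le m^\gamma$.

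*Counting.* Suppose $|\Gamma|\le N/\log^2m$, and that some controller on $\Gamma$ earns at least $\eta-\epsilon>0.45$. Its I-state at the start of an episode is independent of that episode's $(x,z)$. Hence its accuracy from some starting I-state $g$ is at least $0.9$.

For fixed $g$, let $P_{x,z}$ be the probability of guessing 1. This is a polynomial of degree at most $T+1$ in at most $2|\Gamma|$ entries of $\omega$ and $\mu$, and the polynomial does not depend on $f$. By Markov's inequality, the indicator of $P_{x,z}>1/2$ disagrees with $f$ on at most $N/5$ inputs.

Any $N$ real polynomials of degree at most $\Delta$ in $n\le N$ variables have at most $(8\mathrm e\Delta N/n)^n$ sign patterns in $\{-,0,+\}^N$ (Warren, 1968; Pollack & Roy, 1993). A Hamming ball of radius $N/5$ contains at most $2^{0.73N}$ functions. The number of $f$ for which such a controller exists is therefore at most
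$$|\mathcal G|\,\bigl(8\mathrm e(T+1)N\bigr)^{2|\Gamma|}\,2^{0.73N}=2^{(0.73+o(1))N}<2^N.$$
Some $f$ is missed, so any wiring with the required property has size greater than $N/\log^2m$. ∎
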